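# THE NUMBER OF PHASE CHANGES AND GOALING SOLUTIONS IN PARAMETRIC IDEAL CHEMICAL EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When one species is added gradually to an ideal chemical system, phases may appear and vanish, and a concentration may pass through the same value repeatedly. This work studies how often these events can occur. The system has $m\ge2$ subspecies, each listed as a monomer in every phase, and every species consists of at most $d$ monomers.

For two phases at fixed temperature and pressure, the largest possible number of phase changes is shown to be exactly $2d^m$. It is attained by a system whose equilibrium is unique for every added amount.

For one phase, a linear condition on the concentrations of species of size at most $e\le d$ holds either identically or for at most $ed^{m-1}$ added amounts. This bound is also attained.

The same construction treats a goaling problem of Lidor, in which one monomer is brought to a prescribed concentration by adding another. For one phase, $m\ge4$ and $d\ge2$, the largest finite number of solutions lies between $(1-1/d)^2d^{m-1}$ and $d^{m-1}$. For monomers and dimers at fixed volume it is exactly $2^{m-2}$.

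**Key words:** chemical equilibrium, geometric programming, goaling, parametric programming, phase changes.

## CHAPTER 1. INTRODUCTION

The equilibrium of an ideal system solves a convex program, and under mild conditions it is unique. Convexity says much less about the way the equilibrium moves when the input is varied. The purpose of this work is to measure how complicated that motion can be in the simplest experiment, the addition of a single species.

The solutions for a fixed input were analyzed by Shapiro and Shapley [9], and by Lidor [5] through the geometric programming duality of Duffin, Peterson and Zener [3]. Lidor also studied *goaling*, in which the input is adjusted until a concentration takes a prescribed value. He showed that goaling a species by adding that same species is equivalent to one ordinary equilibrium problem [5, Theorem 6.2]. For goaling one species by adding another he found no such reduction, and he left the problem in the form of an equilibrium problem with one parameter. That parametric problem is our subject.

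If each species forms a pure phase of its own, the problem is a parametric linear program. The examples of Zadeh [13] and Murty [6] show that such programs can pass through exponentially many bases. In chemical terms, these examples use a number of phases that grows with the number of subspecies.

For one phase, the closest work concerns binding networks. Parres-Gold et al. [8] explored the nonmonotone responses of dimerization networks by simulation, and Akef et al. [1] bounded the sensitivities of these networks. Sontag [10] treated independent binding to a scaffold. He proved that the free concentrations are then monotone, and found numerically a complex with three local maxima. Yu and Sontag [12] gave structural conditions necessary for a nonmonotone response. We know of no earlier sharp count, either of phase changes or of goaling solutions, for general $m$ and $d$.

Chapter 2 formulates the problems. Chapter 3 derives upper bounds from Bézout's theorem. These bounds count complex solutions and make no use of the positivity of the coefficients, so one might expect them to be far too large.

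Chapter 4 contains the main construction. A new subspecies, present in a trace amount, multiplies by $d$ the number of oscillations in the sum of the dual variables. Two of the ingredients are familiar. Composition multiplies oscillations, as it does for Chebyshev polynomials and for the networks of Telgarsky [11]. A small parameter separates the scales of a polynomial system, as in Viro's method (see [2]). The additional point here is that the full factor $d$ can be gained with one subspecies and with positive coefficients only.

Chapter 5 proves that two ideal phases can undergo exactly $2d^m$ phase changes, which matches the upper bound. Chapter 6 gives the exact count for linear goals and nearly matching bounds for goals on a single monomer.

## CHAPTER 2. FORMULATION AND DUALITY

### 2.1 Notation

We follow the notation of [5] where possible. For a nonnegative integer vector $a$ we write $|a|=\sum_i a_i$ and $t^a=\prod_i t_i^{a_i}$. For $t>0$ we put $z_i=\log t_i$ and
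$$D_i=t_i\,\partial/\partial t_i=\partial/\partial z_i,\qquad Dg=(D_1g,\dots,D_mg).$$
Equations are numbered within each section. Equation $(i)$ of Section $k.j$ is cited elsewhere as $(k.j.i)$.

### 2.2 The Parametric Problems

A system has subspecies $B_1,\dots,B_m$, with $m\ge2$, and finitely many species $S_j$. The species are divided among one or two phases $\Phi_k$, and $\langle k\rangle$ is the index set of $\Phi_k$.

Species $S_j$ has a real free energy coefficient $c_j$ and a nonzero, nonnegative integer formula vector $A_j$, which is the $j$-th column of a matrix $A$. Its *size* is $|A_j|$. The system has *order* $d$ if all sizes are at most $d$. We assume throughout that each phase includes all $m$ species of size one, the *monomers*.

One species $S_s$, the *titrant*, is added in the amount $\alpha>0$, so that the input is
$$b(\alpha)=b^*+\alpha A_s .$$
We assume that $b^*$ and $A_s$ are linearly independent and that $b(\alpha)>0$ for all $\alpha>0$.

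Let $\bar x_k=\sum_{j\in\langle k\rangle}x_j$, and let $\hat x_j=x_j/\bar x_k$ for $j\in\langle k\rangle$. At fixed temperature and pressure we have the problem of [5, Section 6.4].

**Problem CP($\alpha$)**
$$\text{Minimize } F(x)=\sum_j x_j(c_j+\log\hat x_j)\quad\text{subject to } Ax=b(\alpha),\ x\ge0 .$$

Binding networks are usually modeled as one dilute phase of fixed volume, so we also treat the following problem.

**Problem CV($\alpha$)**
$$\text{Minimize } \sum_j x_j(c_j+\log x_j-1)\quad\text{subject to } Ax=b(\alpha),\ x\ge0 .$$

Terms with $x_j=0$ are taken to be zero. The *concentration* of $S_j$ means $\hat x_j$ in CP and $x_j$ in CV.

### 2.3 The Dual Solution

Define
$$u_j(t)=\exp(-c_j)\,t^{A_j},\qquad g_k(t)=\sum_{j\in\langle k\rangle}u_j(t).$$
When there is one phase we drop the index $k$. Conversely, a polynomial of degree at most $d$ defines a phase of order $d$ if it has nonnegative coefficients, no constant term, and a positive coefficient for each $t_i$.

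The first lemma is standard duality [3, 5]. We include a proof of the form that we need.

**Lemma 2.1:** Let $\alpha>0$.

(i) There is exactly one $t>0$ for which some multipliers $\lambda_k\ge0$ satisfy
$$g_k(t)\le1,\qquad \lambda_k(1-g_k(t))=0,\qquad \sum_k\lambda_kDg_k(t)=b(\alpha).\tag{1}$$
The solutions of CP($\alpha$) are the vectors $x_j=\lambda_ku_j(t)$, $j\in\langle k\rangle$, formed from such multipliers.

(ii) For one phase there is exactly one $t>0$ with $Dg(t)=b(\alpha)$. The solution of CV($\alpha$) is $x_j=u_j(t)$.

(iii) Denote the vector in (i) or (ii) by $t(\alpha)$. If the titrant is the monomer $B_1$, then $t_1(\alpha)$ is nondecreasing.

**Proof:** The Hessian of $g_k$ with respect to $z$ is $\sum_{j\in\langle k\rangle}u_jA_jA_j'$. It is positive definite because the monomers are included.

(i) The set $Z=\{z\mid g_k\le1\text{ for all }k\}$ is closed, convex and bounded above in every coordinate. It has a point at which all constraints are strict, and the midpoint of any two distinct points of $Z$ is interior. Since $b=b(\alpha)>0$, the function $b\cdot z$ has exactly one maximizer on $Z$. The Kuhn–Tucker conditions (1) characterize it.

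For this $z$ and any feasible $x$, the geometric inequality gives
$$F(x)-b\cdot z=\sum_jx_j\log\frac{\hat x_j}{u_j(t)}\ \ge\ -\sum_k\bar x_k\log g_k(t)\ \ge\ 0 .$$
Equality holds throughout if and only if $g_k(t)=1$ and $\hat x_j=u_j(t)$ in every phase with $\bar x_k>0$. The feasible vectors with this property are exactly those stated, with $\lambda_k=\bar x_k$.

(ii) The function $b\cdot z-g$ is strictly concave and tends to $-\infty$ as $\|z\|\to\infty$. Its only stationary point satisfies $Dg=b$. The vector $x_j=u_j(t)$ then satisfies the Lagrange conditions of the strictly convex problem CV($\alpha$).

(iii) In either case, adding the inequalities that express the optimality of $z(\alpha)$ and of $z(\tilde\alpha)$ yields
$$(b(\alpha)-b(\tilde\alpha))\cdot(z(\alpha)-z(\tilde\alpha))\ge0 .$$
The left side equals $(\alpha-\tilde\alpha)(z_1(\alpha)-z_1(\tilde\alpha))$. $\square$

For one phase, the concentration of $S_j$ is thus $u_j(t(\alpha))$, where $t(\alpha)$ is determined by
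$$\text{CP:}\quad \lambda Dg(t)=b(\alpha),\ \ g(t)=1;\qquad\qquad\text{CV:}\quad Dg(t)=b(\alpha).\tag{2}$$

**Lemma 2.2:** For one phase, $t(\alpha)$ is analytic jointly in $\alpha$, $b^*$ and the $c_j$. Given $\alpha_0>0$, the positive solution of (2) extends holomorphically to complex $\alpha$ near $\alpha_0$. For these $\alpha$, system (2) has no other complex solution near the positive solution at $\alpha_0$.

**Proof:** Let $\Gamma$ be the Hessian of $g$ with respect to $z$. In CV the Jacobian of (2) is $\Gamma$. In CP the Jacobian with respect to $(z,\lambda)$ is
$$\begin{bmatrix}\lambda\Gamma&Dg\\(Dg)'&0\end{bmatrix}.$$
This matrix is nonsingular, since $\lambda\Gamma$ is positive definite and $Dg\ne0$. The holomorphic implicit function theorem therefore applies. For nearby real data its solution is real and positive, so by Lemma 2.1 it is the dual solution. $\square$

### 2.4 Phase Changes and Goals

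For a two-phase system, let $E_k$ be the set of $\alpha>0$ for which CP($\alpha$) has a solution with $\Phi_k$ as the only phase present. A *phase change* is a boundary point, in $(0,\infty)$, of $E_1$ or of $E_2$. If $\Phi_1$ is a liquid and $\Phi_2$ a vapor, these are the bubble points and the dew points.

Let $t^{(k)}(\alpha)$ be the dual solution of the one-phase problem CP($\alpha$) formed from $\Phi_k$ alone. Setting one multiplier to zero in (2.3.1) shows that
$$E_1=\{\alpha\mid g_2(t^{(1)}(\alpha))\le1\},\qquad E_2=\{\alpha\mid g_1(t^{(2)}(\alpha))\le1\}.\tag{1}$$
Both sets are closed in $(0,\infty)$.

For a one-phase system, a *linear goal of size $e$* is a condition on the concentrations of the form
$$\sum_{|A_j|\le e}w_j\,u_j(t(\alpha))=\tau ,\tag{2}$$
where $w_j$ and $\tau$ are real. Its *solutions* are the values $\alpha>0$ that satisfy it. Lidor's goal is the case of a single nonzero weight. A prescribed light absorbance is an example with several.

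## CHAPTER 3. UPPER BOUNDS

### 3.1 Zeros of a Polynomial Along the Dual Solution

We use Bézout's theorem in the following form [4, Section 12.3]. A system of $m$ polynomial equations in $m$ complex unknowns, with degrees at most $e_1,\dots,e_m$, has at most $e_1\cdots e_m$ isolated solutions. This holds whether or not the system also has nonisolated solutions.

**Theorem 3.1:** Consider CP or CV for a one-phase system of order $d$. Let $h$ be a polynomial of degree at most $e$, where $e\ge1$. Then $h(t(\alpha))$ vanishes either for all $\alpha>0$ or for at most $ed^{m-1}$ values of $\alpha$.

**Proof:** Suppose that it does not vanish identically.

For CP, choose linear forms $L_1,\dots,L_{m-2}$ whose common kernel is spanned by $b^*$ and $A_s$. Every zero $\alpha_0$ gives a solution $t(\alpha_0)$ of
$$h(t)=0,\qquad g(t)=1,\qquad L_i(Dg(t))=0\quad(i=1,\dots,m-2).\tag{1}$$
Distinct zeros give distinct solutions, because no two of the vectors $b(\alpha)$ are proportional.

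We show that $t(\alpha_0)$ is isolated. A complex solution $t$ of (1) near $t(\alpha_0)$ satisfies $Dg(t)=\mu_1b^*+\mu_2A_s$, with $(\mu_1,\mu_2)$ near $(1,\alpha_0)/\lambda(\alpha_0)$. It therefore solves (2.3.2) with $\lambda=1/\mu_1$ and $\alpha=\mu_2/\mu_1$. By Lemma 2.2, $t=t(\alpha)$. The zeros of the holomorphic function $h(t(\alpha))$ are isolated, so $\alpha=\alpha_0$ if $t$ is close enough to $t(\alpha_0)$. Bézout's theorem now gives the bound.

For CV, choose $L_1,\dots,L_{m-1}$ with common kernel spanned by $A_s$, and use the system
$$h(t)=0,\qquad L_i(Dg(t)-b^*)=0\quad(i=1,\dots,m-1).\tag{2}$$
Each complex solution has $Dg(t)=b(\alpha)$ for exactly one complex $\alpha$, which depends continuously on $t$. The same argument applies. $\square$

### 3.2 Consequences

**Corollary 3.2:** In a two-phase system of order $d$, each of $E_1$ and $E_2$ has at most $d^m$ boundary points. Hence there are at most $2d^m$ phase changes.

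**Proof:** By (2.4.1), a boundary point of $E_1$ is a zero of $g_2(t^{(1)}(\alpha))-1$. If this function vanishes identically, $E_1$ has no boundary points. Otherwise Theorem 3.1 applies with $e=d$. The argument for $E_2$ is the same. $\square$

**Corollary 3.3:** Consider a one-phase system of order $d$ and a goal that does not hold identically.

(i) A linear goal of size $e$ has at most $ed^{m-1}$ solutions.

(ii) In CV with $d\ge2$ and titrant $B_1$, a goal on the monomer $B_m$ alone has at most $(d-1)d^{m-2}$ solutions.

**Proof:** Part (i) is immediate from Theorem 3.1.

In (ii) the goal has the form $t_m=\tau'$, and one of the forms in (3.1.2) may be taken to be the $m$-th coordinate. Given $t_m=\tau'$, the equation $D_mg=b_m^*$ is equivalent to $\tau'\,\partial g/\partial t_m=b^*_m$, which has degree at most $d-1$. This replacement leaves the solution set unchanged, and the product of the degrees is now at most $(d-1)d^{m-2}$. $\square$

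## CHAPTER 4. SYSTEMS WITH OSCILLATING DUAL SOLUTIONS

### 4.1 Sign Changes and Coverings

The letter $J$ will always denote an interval $(a,a')$ with $0<a<a'<\infty$. Let $M\ge1$, and let $I$ be any interval.

A function $\varphi$ *has $M$ sign changes* on $I$ if there are points $p_0<\dots<p_M$ in $I$ at which its values are nonzero and alternate in sign. It may have more sign changes as well.

A positive continuous function $\varphi$ *covers $J=(a,a')$ $M$ times* on $I$ if there are points $p_0<\dots<p_M$ in $I$ at which its values are alternately $\le a$ and $\ge a'$, beginning with either.

When $I$ is not named, it is $(0,\infty)$.

**Lemma 4.1:** Let $\varphi$ be positive and continuous on $I$.

(i) The function $\varphi-\beta$ has $M$ sign changes on $I$ if and only if $\varphi$ covers some $J\ni\beta$ $M$ times on $I$.

(ii) Suppose that $\varphi$ covers $J$ $M$ times on $I$, and that $\psi:(0,\infty)\to\mathbb R$ has $M'$ sign changes on $J$. Then $\psi\circ\varphi$ has $MM'$ sign changes on $I$.

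**Proof:** (i) Given the sign changes, let $a$ be the largest of the values $\varphi(p_\nu)$ below $\beta$, and $a'$ the smallest above $\beta$. The converse is clear.

(ii) Let $\psi$ alternate in sign at $q_0<\dots<q_{M'}$ in $J$. By the intermediate value theorem, each $[p_{\nu-1},p_\nu]$ contains $M'+1$ increasing points at which $\varphi$ takes the values $q_0,\dots,q_{M'}$, in this order or in the reverse order. The two orders alternate with $\nu$. Delete the first point of every group except the first group. Then $\psi\circ\varphi$ alternates in sign at the remaining $MM'+1$ points. $\square$

### 4.2 A Folding Map with Positive Coefficients

A polynomial with positive coefficients is monotone on $(0,\infty)$, and so is its reciprocal. Adding the variable to that reciprocal can nevertheless produce as many oscillations as the degree permits.

**Lemma 4.2:** For every $e\ge1$ and every $J$, there are a number $\beta>0$ and a polynomial $Q$ of degree $e-1$, with all $e$ coefficients positive, such that
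$$y+\frac1{Q(y)}-\beta$$
has $e$ sign changes on $J$.

**Proof:** Let $\pi(y)=\sum_{k=0}^e\pi_ky^k$ be monic, with $e$ distinct roots in $J$. Define
$$Q(y)=\frac{\pi(\beta)-\pi(y)}{\pi(\beta)(\beta-y)}=\frac1{\pi(\beta)}\sum_{i=0}^{e-1}\Big(\sum_{k=i+1}^e\pi_k\beta^{k-1-i}\Big)y^i .$$
Each inner sum is a monic polynomial in $\beta$, and so is $\pi(\beta)$. Hence all coefficients of $Q$ are positive when $\beta$ is large. Since $(\beta-y)Q(y)=1-\pi(y)/\pi(\beta)$, we obtain
$$y+\frac1{Q(y)}-\beta=\frac{\pi(y)}{\pi(\beta)\,Q(y)} .$$
The right side changes sign at each root of $\pi$. $\square$

**Example 4.3:** Take $\pi(y)=(y-1)(y-2)(y-3)$ and $\beta=7$. The resulting map is
$$y+\frac{120}{y^2+y+18},$$
which equals $7$ at $y=1,2,3$.

### 4.3 Cascades

A *cascade of order $d$* is a list of nonzero polynomials $R_2,\dots,R_n$ with nonnegative coefficients and degree at most $d$, such that $R_i$ involves only $t_1,\dots,t_i$ and is divisible by $t_i$.

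For positive $t_1,\dots,t_{i-1}$, the polynomial $R_i$ increases from $0$ to $\infty$ with $t_i$, and its derivative is positive for $t_i>0$. Therefore, for each $p>0$, the equations
$$t_1=p,\qquad R_2=\dots=R_n=1$$
have a unique positive solution $T(p)$, and it is continuous in $p$. We write
$$Y_i(p)=T_1(p)+\dots+T_i(p).$$

**Lemma 4.4:** For all $d\ge1$ and $n\ge1$ there is a cascade $R_2,\dots,R_n$ of order $d$, with each $R_i$ of degree one in $t_i$, such that $Y_n$ covers some interval $J_n$ $d^{n-1}$ times.

**Proof:** For $n=1$ the list is empty, and $Y_1(p)=p$ covers $(1,2)$ once.

Given the cascade for $n-1$, apply Lemma 4.2 with $e=d$ and $J=J_{n-1}$, and put
$$R_n=t_n\,Q(t_1+\dots+t_{n-1}).$$
This polynomial has degree $d$ and nonnegative coefficients, and
$$Y_n=Y_{n-1}+\frac1{Q(Y_{n-1})}.$$
By Lemma 4.1(ii), $Y_n-\beta$ has $d\cdot d^{n-2}$ sign changes. Lemma 4.1(i) supplies $J_n$. $\square$

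### 4.4 Realization by Trace Subspecies

The mass balance equations are not triangular, since a species enters the balance of every subspecies that it contains. They become nearly triangular when each of $B_3,\dots,B_m$ is much scarcer than its predecessor.

We call a phase *complete of order $d$* if it has one species for each formula of size $1,\dots,d$.

**Lemma 4.5:** Let $R_2,\dots,R_m$ be a cascade of order $d$, with $R_2$ of degree one in $t_2$. Let $0<p_0<\dots<p_M$ and $\eta>0$. For either CP or CV, there is a complete one-phase system of order $d$, with titrant $B_1$, and there are amounts $0<\alpha_0<\dots<\alpha_M$, such that
$$\|t(\alpha_\nu)-T(p_\nu)\|<\eta,\qquad \nu=0,\dots,M.$$

**Proof:** Form $G_i$ from $R_i$ by dividing the coefficient of each monomial by its exponent of $t_i$. Then $D_iG_i=R_i$, and $G_2=R_2$. Let $U$ be the sum of all monomials in $t_1,\dots,t_m$ of degrees $1,\dots,d$. For $\delta>0$ define
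$$g=\sum_{i=2}^m\delta^{\,i-2}G_i+\delta^{\,m-1}U,\qquad b(\alpha)=(\alpha,1,\delta,\dots,\delta^{\,m-2}).\tag{1}$$
This is a complete phase of order $d$.

For $i\ge2$ put $W_i=\delta^{\,2-i}D_ig$. Since $G_k$ does not involve $t_i$ when $k<i$, the function $W_i$ is a polynomial in $(t,\delta)$. It reduces to $R_i$ at $\delta=0$.

Fix $t_1=p_\nu$, and consider the following equations in $t_2,\dots,t_m$:
$$\text{CV:}\quad W_i=1\ \ (i\ge2);\qquad\qquad\text{CP:}\quad g=1,\ \ W_i-W_2=0\ \ (i\ge3).\tag{2}$$
At $\delta=0$ we have $g=R_2$, so $T(p_\nu)$ solves either system. In both cases the Jacobian there is triangular, with the positive diagonal entries $\partial R_i/\partial t_i$. By the implicit function theorem, for all small $\delta>0$ and every $\nu$, system (2) has a positive solution within $\eta$ of $T(p_\nu)$. Fix such a $\delta$.

At this solution, put $\alpha_\nu=D_1g$ in the case of CV. In the case of CP, put $\lambda=1/W_2$ and $\alpha_\nu=\lambda D_1g$. Then $\alpha_\nu>0$ and (2.3.2) holds, so the solution is $t(\alpha_\nu)$.

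Finally, the values $t_1(\alpha_\nu)=p_\nu$ increase strictly. By Lemma 2.1(iii), so do the $\alpha_\nu$. $\square$

In particular, if $h$ is continuous and $h(T(p))$ has $M$ sign changes, the system can be chosen so that $h(t(\alpha))$ has $M$ sign changes.

**Theorem 4.6:** Let $m\ge2$ and $d\ge1$. For either CP or CV, there is a complete one-phase system of order $d$, with titrant $B_1$, such that
$$\ell(\alpha)=t_1(\alpha)+\dots+t_m(\alpha)$$
covers some interval $J$ $d^{m-1}$ times.

**Proof:** Take the cascade of Lemma 4.4 with $n=m$, and choose $\beta\in J_m$. Apply the preceding remark to $h=t_1+\dots+t_m-\beta$, and then use Lemma 4.1(i). $\square$

## CHAPTER 5. THE NUMBER OF PHASE CHANGES

### 5.1 Attainment of the Bound

The remaining factor $d$ comes from the second phase. Because the first phase is complete, a small multiple of any polynomial of degree $d$ without a constant term can be added to $g_1$ while all coefficients stay positive.

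**Theorem 5.1:** For all $m\ge2$ and $d\ge1$, the largest number of phase changes in a two-phase system of order $d$ is $2d^m$. It is attained by a system with titrant $B_1$ that has the following properties.

(i) Problem CP($\alpha$) has a unique solution for every $\alpha>0$.

(ii) The axis $\alpha>0$ consists of $d^m+1$ intervals on which a single phase is present, alternately one phase and the other, separated by $d^m$ open intervals on which both are present.

(iii) The number of phase changes is unaffected by sufficiently small changes in the free energy coefficients and in the amounts of $B_2,\dots,B_m$.

**Proof:** The upper bound is Corollary 3.2. Put $M=d^m$.

*Construction.* Take $g_1$, $b(\alpha)$, $\ell$ and $J$ from Theorem 4.6 for CP. The function $\ell$ is analytic and nonconstant, so it has at most countably many critical values. Choose a monic polynomial $\pi$ of degree $d$ with $d$ distinct roots in $J$, none of which is a critical value of $\ell$. Put
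$$H(t)=\pi(t_1+\dots+t_m).$$
By Lemma 4.1(ii), $H(t^{(1)}(\alpha))$ is nonzero and alternates in sign at some points $\alpha_0<\dots<\alpha_M$.

For $\epsilon>0$ let
$$\kappa=1-\epsilon H(0),\qquad g_2=\frac{g_1+\epsilon\,(H-H(0))}{\kappa}.$$
When $\epsilon$ is small, $\kappa>0$ and $g_2$ defines a complete phase of order $d$. Moreover,
$$\kappa\,(g_2-1)=(g_1-1)+\epsilon H.\tag{1}$$

*Counting.* Since $g_k(t^{(k)}(\alpha))=1$, equation (1) gives
$$g_2(t^{(1)}(\alpha))-1=\frac{\epsilon}{\kappa}H(t^{(1)}(\alpha)),\qquad g_1(t^{(2)}(\alpha))-1=-\epsilon H(t^{(2)}(\alpha)).\tag{2}$$
As $\epsilon\to0$, the coefficients of $g_2$ tend to those of $g_1$. By Lemma 2.2, $t^{(2)}(\alpha_\nu)\to t^{(1)}(\alpha_\nu)$. Fix $\epsilon$ so small that $H$ has the same sign at these two points for every $\nu$.

By (2) and (2.4.1), the $\alpha_\nu$ lie alternately in $E_1\setminus E_2$ and in $E_2\setminus E_1$, and the inequalities that decide this are strict. Hence each interval $(\alpha_{\nu-1},\alpha_\nu)$ contains a boundary point of $E_1$ and a boundary point of $E_2$. By Corollary 3.2 it contains exactly one of each, and there are no others.

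*Uniqueness.* Suppose that CP($\alpha$) has two solutions. By Lemma 2.1 they arise from the same $t$ and from different multipliers. If one constraint were strict at $t$, its multiplier would be zero and the other would be determined. Thus $g_1(t)=g_2(t)=1$, and the positive vectors $Dg_1(t)$ and $Dg_2(t)$ are proportional. Then $b(\alpha)$ is a positive multiple of $Dg_1(t)$, so $t=t^{(1)}(\alpha)$.

By (1), $H(t)=0$. Thus $\ell(\alpha)$ is a root of $\pi$, and this root is simple. Applying $D$ to (1) yields
$$\kappa\,Dg_2(t)=Dg_1(t)+\epsilon\,\pi'(\ell(\alpha))\,t .$$
It follows that $t=\mu\,Dg_1(t)$ for some scalar $\mu$. With $z=\log t^{(1)}$ we find
$$\frac{d\ell}{d\alpha}=t\cdot\frac{dz}{d\alpha}=\mu\,Dg_1(t)\cdot\frac{dz}{d\alpha}=\mu\,\frac{d}{d\alpha}\,g_1(t^{(1)}(\alpha))=0 .$$
This contradicts the choice of the roots of $\pi$, and (i) is proved.

By (i), the closed sets $E_1$ and $E_2$ are disjoint. Their $2M$ boundary points are therefore distinct. In each $(\alpha_{\nu-1},\alpha_\nu)$, the two boundary points enclose an open interval that meets neither set. This proves the count and (ii).

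*Stability.* Choose one point in each two-phase interval. At these points and at the $\alpha_\nu$, membership in $E_1$ and $E_2$ is decided by strict inequalities. By Lemma 2.2 the inequalities survive small changes of the data. A phase change then lies strictly between any two consecutive ones of these $2M+1$ points, and Corollary 3.2 allows no more. $\square$

### 5.2 A Binary System

**Example 5.2:** Let $m=d=2$, let $b(\alpha)=(\alpha,1)$, and take
$$g_1=\frac{t_1+t_2+t_1^2+t_2^2+14t_1t_2}{102},\qquad g_2=\frac{10t_1+10t_2+t_1^2+t_2^2+23t_1t_2}{201}.$$
The curves $g_1=1$ and $g_2=1$ cross transversally at four positive points. Each crossing gives a boundary point of $E_k$ at $\alpha=D_1g_k/D_2g_k$.

| $t$ | boundary point of $E_1$ | boundary point of $E_2$ |
|---|---|---|
| $(1,5)$ | $73/125$ | $127/215$ |
| $(2,3)$ | $94/105$ | $83/93$ |
| $(3,2)$ | $105/94$ | $93/83$ |
| $(5,1)$ | $125/73$ | $215/127$ |

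The eight values are distinct, so this system attains the bound $2d^m=8$.

## CHAPTER 6. THE NUMBER OF GOALING SOLUTIONS

All systems in this chapter have one phase.

### 6.1 Linear Goals

**Theorem 6.1:** Let $m\ge2$ and $1\le e\le d$. In both CP and CV, the largest finite number of solutions of a linear goal of size $e$, over all systems of order $d$, is $ed^{m-1}$.

**Proof:** The upper bound is Corollary 3.3(i). For the lower bound, take the system of Theorem 4.6 and a polynomial $\pi$ of degree $e$ with $e$ distinct roots in $J$. Since the phase is complete, the equation $\pi(t_1+\dots+t_m)=0$ has the form (2.4.2). By Lemma 4.1(ii), $\pi(\ell(\alpha))$ has $ed^{m-1}$ sign changes. The goal thus has at least that many solutions and does not hold identically. $\square$

### 6.2 Goaling One Monomer by Adding Another

We now turn to Lidor's problem, in which no weights are available. Let the titrant be $B_1$, and let the goal prescribe the concentration of the monomer $B_m$. Denote by $N_P(m,d)$ and $N_V(m,d)$ the largest finite number of solutions in CP and in CV, over all systems of order $d$.

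**Theorem 6.2:** Let $m\ge2$ and $d\ge2$.

(i) We have
$$d^{m-2}\le N_P(m,d)\le d^{m-1},\qquad d^{m-2}\le N_V(m,d)\le(d-1)d^{m-2}.$$
In particular, $N_V(m,2)=2^{m-2}$.

(ii) If $m\ge4$, both numbers are at least $(d-1)^2d^{m-3}$.

**Proof:** The upper bounds are in Corollary 3.3. The concentration of the monomer $B_m$ is a constant positive multiple of $t_m$. By Lemma 4.5, each lower bound will therefore follow from a cascade, with $R_2$ of degree one in $t_2$, for which $T_m$ minus a constant has the stated number of sign changes.

(i) Take the cascade of Lemma 4.4 with $n=m-1$, and append
$$R_m=t_m(t_1+\dots+t_{m-1}).\tag{1}$$
Then $T_m=1/Y_{m-1}$. For $\beta\in J_{m-1}$, the function $T_m-1/\beta$ has $d^{m-2}$ sign changes.

(ii) Take the cascade of Lemma 4.4 with $n=m-2\ge2$, and write $J=J_{m-2}$. We gain a factor $(d-1)^2$ from the last two subspecies.

Apply Lemma 4.2 to $J$ with $e=d-1$, obtaining $Q$ and $\beta$. For $\eta\ge0$ put
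$$P(y,v)=v\,\big[Q(y)+\eta(1+y+v)^{d-2}\big],$$
and let $v_\eta(y)$ be the positive root of $P(y,v)=1$. This root is continuous in $(y,\eta)$, and $v_0=1/Q$. We may therefore fix $\eta>0$ so that $y+v_\eta(y)-\beta$ has $d-1$ sign changes on $J$.

By Lemma 4.1(i), $y+v_\eta(y)$ covers some interval $J'$ $d-1$ times on $J$. Let $\pi$ be monic of degree $d-1$, with $d-1$ distinct roots in $J'$. By Lemma 4.1(ii), $\pi(y+v_\eta(y))$ has $(d-1)^2$ sign changes on $J$.

Now put
$$R(y,v)=P(y,v)+\epsilon\,v\,\pi(y+v).\tag{2}$$
The part of $v\,\pi(y+v)$ of degree $d$ is $v(y+v)^{d-1}$, whose coefficients are positive. Every other monomial of $v\,\pi(y+v)$ is $v$ times a monomial of degree at most $d-2$, and so occurs in $P$ with a positive coefficient. Hence $R$ has nonnegative coefficients for small $\epsilon>0$.

Let $\tilde v(y)$ be the positive root of $R(y,v)=1$. It tends to $v_\eta(y)$ as $\epsilon\to0$. Fix $\epsilon>0$ so small that $\pi(y+\tilde v(y))$ still has $(d-1)^2$ sign changes on $J$. By (2), the same is true of
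$$\psi(y)=P(y,\tilde v(y))-1=-\epsilon\,\tilde v(y)\,\pi(y+\tilde v(y)).$$

Complete the cascade with
$$R_{m-1}=R(t_1+\dots+t_{m-2},\,t_{m-1}),\qquad R_m=t_m\,P(t_1+\dots+t_{m-2},\,t_{m-1}).$$
Both polynomials have degree $d$, and each is divisible by its last variable. We obtain $T_{m-1}=\tilde v(Y_{m-2})$ and
$$1/T_m-1=\psi(Y_{m-2}).$$
By Lemma 4.1(ii), $T_m-1$ has $(d-1)^2d^{m-3}$ sign changes. $\square$

For $m\ge4$, the lower bound in (ii) is the fraction $1-1/d$ of the upper bound at fixed volume, and the fraction $(1-1/d)^2$ of the upper bound at fixed pressure. Neither fraction depends on $m$.

The theorem limits any extension of the reduction in [5, Theorem 6.2] to two different species. One equilibrium problem has a convex solution set. The solution set of the general goaling problem can consist of exponentially many isolated points, even for monomers and dimers.

### 6.3 Oscillations of Large Amplitude

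The preceding proofs give no lower bound on the size of the oscillations. For monomers and dimers, the $2^{m-2}$ crossings can be made as pronounced as we please.

The recursion below is, up to a factor of two, that of the arithmetic-geometric mean. It also underlies the scaled Newton iteration for the sign function, which is related to Zolotarev's rational functions [7].

**Proposition 6.3:** Let $m\ge2$, $M=2^{m-2}$ and $\rho>1$. For either CP or CV, there is a system of order two with titrant $B_1$ that has the following property. For some $\tau>0$ and some $\alpha_0<\dots<\alpha_M$, the concentration of the monomer $B_m$ at the $\alpha_\nu$ is alternately below $\tau/\rho$ and above $\rho\tau$.

**Proof:** Suppose that $Y_{i-1}$ covers $(a,a')$ $n$ times. Put
$$R_i=t_i(t_1+\dots+t_{i-1})/(aa'),\qquad\text{so that}\qquad Y_i=Y_{i-1}+\frac{aa'}{Y_{i-1}} .$$
As in the proof of Lemma 4.1, there are $2n+1$ increasing points at which $Y_{i-1}$ is alternately an endpoint of $(a,a')$ and equal to $\sqrt{aa'}$. At these points $Y_i$ is alternately $a+a'$ and $2\sqrt{aa'}$. Thus $Y_i$ covers $(2\sqrt{aa'},\,a+a')$ $2n$ times. The ratio of the new endpoints exceeds $\frac12\sqrt{a'/a}$.

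The function $Y_1(p)=p$ covers every interval $J$ once. Starting from a sufficiently large ratio, we make $Y_{m-1}$ cover $M$ times an interval whose endpoint ratio exceeds $\rho^2$. Append (6.2.1), so that $T_m=1/Y_{m-1}$ has the same property. Lemma 4.5, with $\eta$ small, completes the proof. $\square$

### 6.4 Concluding Remarks

These are worst-case results over all free energy coefficients and inputs. The constructions use widely separated amounts, and the two phases in Theorem 5.1 have nearly equal coefficients. We make no claim that known substances approach the bounds when $m$ is large.

In Proposition 6.3 a wide range of scales is unavoidable, at least for CV. Akef et al. [1, Theorem 1] prove that $|d\log t_m/d\alpha|\le d\log t_1/d\alpha$ for monomers and dimers at fixed volume with titrant $B_1$. The free titrant concentration must therefore vary by a factor of at least $\rho^{2M}$.

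We have not determined the exact value of $N_V(m,d)$ for general $d\ge3$, nor that of $N_P(m,d)$. Systems of three or more phases are not treated here.
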